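# Storage limits of graded-response perceptrons for arbitrary inputs and monotonic input–output relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graded-response perceptron with $N$ couplings has to reproduce $\alpha N$ independent, identically distributed outputs in $[-1,1]$, under a linear or a quadratic error measure. We study its least average error over all monotonic input–output relations and all input patterns chosen independently of the outputs, taking $N\to\infty$ first. Let $\mathcal E_0>0$ be the error of the best constant output, and let $-\beta_c$ be the slope of the rate–distortion function at zero rate. Suppose $\beta_c>0$, as is the case for uniform outputs. Then the least error is $\mathcal E_0-(1+o(1))\ln\alpha/(2\beta_c\alpha)$ as $\alpha\to\infty$, and step functions acting on unbiased, uncorrelated inputs attain it. If moreover the best constant is not $\pm1$, the hyperbolic tangent and the piecewise-linear relation improve on $\mathcal E_0$ by only $O(1/\alpha)$, whatever the inputs. For uniform outputs and the linear measure we also give explicit bounds at every load $\alpha>1$.

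## 1. Introduction

A graded-response perceptron loaded beyond its critical capacity makes errors, and their size depends on the design of the unit. Bollé and Erichsen [1], continuing [2], examined this dependence with the Gardner–Derrida method [3]. Their model allows any monotonic input–output relation and any unbiased, uncorrelated inputs. They computed the capacity at a given average output error for two relations and three cost functions, with at most one step of replica symmetry breaking.

In this paper we ask how much could be gained by any other choice of cost function, gain, monotonic relation or inputs. At high load we find the answer with its exact constant. For uniform outputs and tolerance $\epsilon$, for example, the least average output error is

$$\frac{(1-\epsilon)^2}{2}-(1+o(1))\,\frac{(1-\epsilon)\ln\alpha}{2\alpha},\qquad \alpha\to\infty .$$

With the two relations used in [1], the second term is only of order $1/\alpha$, even for the best inputs.

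For Gaussian inputs and a fixed potential, much of replica theory has now been proved. This includes the replica-symmetric formula under stability and regularity conditions [4], and a general variational formula for the free energy [5]. Sharp high-load asymptotics are known for the negative-margin perceptron [6]. The link with rate–distortion theory was used in [7] for non-monotonic units with binary couplings. These works do not optimize over the inputs.

Bounds for arbitrary inputs come from learning theory. Counting and localization arguments [8, 9] limit the improvement over a constant output to $O(\ln\alpha/\alpha)$. For binary half-spaces with label noise, this order is known to occur on the vertices of a cyclic polytope [10, 11]. These results are the closest to ours, and they leave the constant undetermined. Estimation with an unknown monotonic relation is studied in [12], with the emphasis on rates in fixed dimension. To our knowledge, both the exact constant and the absence of the logarithm for the two standard relations are new. The tools we borrow are credited where they are used.

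Section 2 defines the problem. Section 3 proves the high-load law for general monotonic relations. Section 4 treats the two relations of [1], and then uniform outputs at finite load. Section 5 lists what remains open. Three geometric lemmas are proved in the Appendix.

## 2. The storage problem

Let $\alpha\ge1$ and $p=\lceil\alpha N\rceil$. The outputs $\zeta^1,\dots,\zeta^p$ are independent, with a common distribution on $[-1,1]$. Brackets denote the average over them. The inputs $\xi^\mu\in\mathbb R^N$ are arbitrary but do not depend on the outputs. The perceptron responds with

$$f_\mu=g(\gamma h^\mu),\qquad h^\mu=\frac1{\sqrt N}\sum_jJ_j\xi^\mu_j,\qquad \sum_jJ_j^2=N,$$

where $\gamma>0$ and $g:\mathbb R\to[-1,1]$ is non-decreasing. The soft error measures of [1] are

$$\ell(\zeta,a)=\big(|\zeta-a|-\epsilon\big)_+^s,\qquad s\in\{1,2\},\quad 0\le\epsilon<1 .$$

On $[-1,1]^2$ they are bounded by 4, and they are convex and 4-Lipschitz in $a$. We define

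$$\mathcal E_{\rm opt}(\alpha)=\liminf_{N\to\infty}\ \inf_{\xi}\ \Big\langle\inf_{g,\gamma,J}\ \frac1p\sum_\mu\ell(\zeta^\mu,f_\mu)\Big\rangle . \tag{1}$$

Thus even $g$ may be fitted to the data. We write $\mathcal E_g(\alpha)$ for the same quantity with $g$ fixed. For $s=1$ the sum in (1) is the average output error of [1]. A lower bound on (1) then applies to couplings trained with any cost function, including the rigid one.

Let $a_0$ minimize $\langle\ell(\zeta,a)\rangle$ over $[-1,1]$, and let $\mathcal E_0$ be the minimum. **We assume $\mathcal E_0>0$ throughout**, since otherwise there is nothing to store. Put

$$Y_a(\zeta)=\ell(\zeta,a_0)-\ell(\zeta,a),\qquad \beta_c=\max\big\{\beta\ge0:\ \langle e^{\beta Y_a}\rangle\le1\ \text{ for all }a\in[-1,1]\big\}. \tag{2}$$

Since $\mathcal E_0>0$, some $Y_a$ is positive with positive probability, so $\beta_c$ is finite. The condition in (2) is the Kuhn–Tucker condition for a constant reproduction in rate–distortion theory [13]. Hence $-\beta_c$ is the slope of the rate–distortion function at zero rate. The proofs use only (2).

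The letters $c,C$ denote positive constants. They may depend on $s$, $\epsilon$, the output distribution and, in Section 4.1, on $g$. They never depend on $\alpha$, $N$ or the inputs. We use standard Gaussian and concentration inequalities as found in [14].

**Lemma 1.** *One has $\beta_c>0$ if and only if $\langle Y_a\rangle\le-c(a-a_0)^2$ for some $c>0$ and all $a$. In that case also $\langle e^{\beta_cY_a/2}\rangle\le e^{-c(a-a_0)^2}$ for some $c>0$.*

*Proof.* The "if" part follows from $|Y_a|\le4|a-a_0|$ and $e^y\le1+y+y^2$ for $|y|\le1$.

Conversely, let $\beta_c>0$ and $W=e^{\beta_cY_a/2}$. From $\langle W^2\rangle\le1$ we get

$$\langle W\rangle\le1-\tfrac12\langle(W-1)^2\rangle\le 1-c\langle Y_a^2\rangle .$$

Choose $\eta>0$ so that $|\zeta-a_0|>\epsilon+2\eta$ has positive probability. On this event $|Y_a|\ge c|a-a_0|$ whenever $|a-a_0|\le\eta$. This gives the bound on $\langle W\rangle$ for such $a$, and Jensen's inequality gives the bound on $\langle Y_a\rangle$. Concavity of $a\mapsto\langle Y_a\rangle$ extends the latter to all $a$. Finally, for $|a-a_0|>\eta$ we have $\langle Y_a^2\rangle\ge\langle Y_a\rangle^2\ge c$. ∎

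The improvement achieved by a response vector $f$ is

$$S(f)=\sum_\mu Y_{f_\mu}(\zeta^\mu),$$

so the bracket in (1) equals $\mathcal E_0-\langle\sup_fS(f)\rangle/p$. We write $\bar S=S-\langle S\rangle$ and $|f-a_0|^2=\sum_\mu(f_\mu-a_0)^2$.

We shall need a finite version of the set of responses. Fix an integer $Q$ and round every $f_\mu$ towards $a_0$ onto the grid $a_0+\mathbb Z/Q$. Let $\mathcal F$ be the set of rounded vectors. Each $f\in\mathcal F$ is determined by

$$A(f)=\big\{(\mu,j):\ j=\pm1,\dots,\pm2Q,\ \ {\rm sgn}(j)(f_\mu-a_0)\ge|j|/Q\big\}.$$

By monotonicity there are thresholds $\theta_j$, different from all the fields, such that

$$(\mu,j)\in A(f)\iff{\rm sgn}(j)(h^\mu-\theta_j)>0 . \tag{3}$$

These are $4Qp$ linear forms in $(J,\theta)\in\mathbb R^D$, where $D=N+4Q$. Since $m\ge D$ hyperplanes through the origin cut $\mathbb R^D$ into at most $(em/D)^D$ cells [15],

$$\ln|\mathcal F|\le2N\ln(4eQp/N)\qquad(p\ge N\ge4Q). \tag{4}$$

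## 3. General monotonic input–output relations

**Theorem 1.** *For $s\in\{1,2\}$ and every output distribution with $\mathcal E_0>0$,*

$$\lim_{\alpha\to\infty}\frac{\alpha\,[\mathcal E_0-\mathcal E_{\rm opt}(\alpha)]}{\ln\alpha}=\frac1{2\beta_c},$$

*with $1/0=\infty$. More precisely:*

*(a) If $\beta_c>0$, then for large $\alpha$*

$$\mathcal E_{\rm opt}(\alpha)\ge\mathcal E_0-\frac{\ln\alpha+8\ln\ln\alpha+C}{2\beta_c\,\alpha}.$$

*(b) For even $N$ there are independent, identically distributed input patterns, with mean zero and identity covariance, that have the following property. For every $\beta>\beta_c$ and every large $\alpha$, some two-valued $g$, fixed in advance and used with $\gamma=1$, gives a mean error whose limit as $N\to\infty$ is at most $\mathcal E_0-(1-o(1))\ln\alpha/(2\beta\alpha)$.*

### 3.1. Lower bound on the error

A step function alone can produce about $(e\alpha)^N$ response vectors. A union bound over them would give twice the constant in the theorem. However, a response that beats the constant output must stay close to $a_0$ on most patterns, and there are far fewer responses of this kind. The counting tool is the Clarkson–Shor bound [16], with its dependence on the dimension made explicit.

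**Lemma 2.** *Let $v_1,\dots,v_m\in\mathbb R^D$, with $D\ge2$ and $2D\le k\le m$. As $w$ ranges over the vectors with all $v_i\cdot w\ne0$, the number of sets $\{i:v_i\cdot w>0\}$ having at most $k$ elements is at most $(128e\,mk/D^2)^{D/2}$.*

We combine this with sampling, as in the shallow packing lemma [17]. All levels of $g$ are treated in one arrangement, with weights that reproduce the squared distance from $a_0$.

*Proof of Theorem 1(a).* Put $\Lambda=\ln\alpha$ and $Q=\lceil\alpha\rceil$. Take $\alpha$ large, and then $N$ large. Rounding changes $S$ by at most $4p/Q\le CN$, and (4) gives $\ln|\mathcal F|\le CN\Lambda$.

*Step 1: localization.* By Lemma 1,

$$\Pr(S(f)\ge0)\le\langle e^{\beta_cS(f)/2}\rangle\le e^{-c|f-a_0|^2}.$$

Let $\mathcal F_1=\{f\in\mathcal F:|f-a_0|^2\le C_1N\Lambda\}$. For a large constant $C_1$, the probability that $S(f)\ge0$ for some $f\in\mathcal F\setminus\mathcal F_1$ is at most $e^{-N}$. The constant response lies in $\mathcal F_1$ and has $S=0$. Therefore

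$$\big\langle\max_{\mathcal F}S\big\rangle\le\big\langle\max_{\mathcal F_1}S\big\rangle+4pe^{-N}.$$

*Step 2: partition into small classes.* Give the pair $(\mu,j)$ the weight $(2|j|-1)/Q^2$. The total weight is $8p$, and $A(f)$ has weight $|f-a_0|^2$. The symmetric difference of $A(f)$ and $A(f')$ has weight at least $|f-f'|^2/2$. Indeed, $|x^2-y^2|\ge(x-y)^2$ if $xy\ge0$, and $x^2+y^2\ge(x-y)^2/2$ otherwise.

Draw $m=\lceil p\Lambda^3\rceil$ pairs independently, with probabilities proportional to their weights, and put $k=\lceil N\Lambda^5\rceil$.

- If $|f-f'|^2>N/\Lambda$, the sample misses the symmetric difference with probability at most $e^{-N\Lambda^2/16}$.
- If $f\in\mathcal F_1$, the number of draws in $A(f)$ is binomial with mean at most $C_1N\Lambda^4\le k/(2e)$. It exceeds $k$ with probability at most $2^{-k}$.

Since $\ln|\mathcal F|\le CN\Lambda$, some sample avoids all these events. Fix it, and group the elements of $\mathcal F_1$ according to which draws lie in $A(f)$. Each class has squared diameter at most $N/\Lambda$. By (3) and Lemma 2, the number $\mathcal N$ of classes satisfies

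$$\ln\mathcal N\le\frac D2\,(\Lambda+8\ln\Lambda+C). \tag{5}$$

*Step 3: the maximum.* In each class choose an element with the largest $\langle S\rangle$, and let $f^*$ be the one chosen in the class of $f$. Then

$$S(f)\le S(f^*)+\big[\bar S(f)-\bar S(f^*)\big].$$

By (2), $\langle e^{\beta_cS(f^*)}\rangle\le1$. Jensen's inequality gives $\langle\max_f S(f^*)\rangle\le\beta_c^{-1}\ln\mathcal N$.

By Hoeffding's lemma, the term in square brackets is sub-Gaussian with variance parameter $16|f-f^*|^2\le16N/\Lambda$. Its expected maximum is at most

$$\big(32N\Lambda^{-1}\ln|\mathcal F|\big)^{1/2}\le CN .$$

Hence $\langle\sup S\rangle\le\beta_c^{-1}\ln\mathcal N+CN$, uniformly in the inputs. Insert (5), divide by $p$ and use $D/N\to1$. ∎

### 3.2. An example attaining the bound

*Proof of Theorem 1(b).* Group the coordinates into $N/2$ pairs. Each pattern independently chooses a pair $i$ and an angle $\varphi$, both uniformly, and equals

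$$\xi=\sqrt N\,(\cos\varphi\;e_{2i-1}+\sin\varphi\;e_{2i}).$$

These patterns have mean zero and identity covariance, which are the conditions stated in [1]. Their components are not independent.

Fix $\beta>\beta_c$. Choose $a$ so that the convex function $\kappa(b)=\langle e^{bY_a}\rangle-1$ is positive at $b=\beta$. Since $\kappa(0)=0$, we have $\kappa'(\beta)>0$. By reflection we may assume $a>a_0$. For an integer $M\ge2$ set

$$g(h)=\begin{cases}a,&h>\sqrt2\cos(\pi/M),\\ a_0,&\text{otherwise.}\end{cases}$$

Take $(J_{2i-1},J_{2i})=\sqrt2(\cos\varphi_i,\sin\varphi_i)$, which satisfies the spherical constraint. A pattern of pair $i$ then has field $\sqrt2\cos(\varphi-\varphi_i)$. It receives the response $a$ exactly when $\varphi$ lies in the arc of length $2\pi/M$ centred at $\varphi_i$.

The learning rule is as follows. Divide each circle into $M$ equal arcs, score each arc by the sum of $Y_a(\zeta^\mu)$ over its patterns, and let $\varphi_i$ be the centre of the best arc.

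As $N\to\infty$, the scores on one circle converge to independent compound Poisson variables $X_1,\dots,X_M$, with

$$\ln\mathbb E\,e^{bX_1}=\lambda\kappa(b),\qquad\lambda=2\alpha/M .$$

The scores are bounded by four times the number of patterns on the circle, so expectations converge too. The limiting error is therefore

$$\mathcal E_0-\frac1{2\alpha}\,\mathbb E\max_{n\le M}X_n . \tag{6}$$

We estimate the maximum as in the Erdős–Rényi law [18]. Under the distribution tilted by $e^{\beta X_1}$, the variable $X_1$ has mean $t=\lambda\kappa'(\beta)$ and variance $\lambda\kappa''(\beta)$. With $u^2=2\lambda\kappa''(\beta)$, Chebyshev's inequality gives

$$\Pr(X_1\ge t-u)\ge\tfrac12e^{\lambda\kappa(\beta)-\beta(t+u)}\ge\tfrac12e^{-\beta(t+u)} .$$

Choose $M=\lceil2\alpha\beta\kappa'(\beta)/(\Lambda-\Lambda^{2/3})\rceil$, where again $\Lambda=\ln\alpha$. Then $\beta t=\Lambda-\Lambda^{2/3}+o(1)$ and $u=O(\sqrt\Lambda)$. Hence $M\Pr(X_1\ge t-u)\ge\Lambda$ for large $\alpha$.

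The maximum is thus at least $t-u$, except on an event of probability at most $1/\alpha$. On that event we bound it below by $X_1$, and the contribution to the mean is at least $-(\mathbb EX_1^2/\alpha)^{1/2}=-o(1)$. So $\mathbb E\max_nX_n\ge(1-o(1))\Lambda/\beta$, and (6) proves (b).

Letting $\beta\downarrow\beta_c$ and using (a) gives the limit in the theorem. ∎

## 4. Results for specific relations and outputs

We first evaluate the constants for outputs uniform on $[-1,1]$, where $a_0=0$. For $s=1$,

$$\mathcal E_0=\frac{(1-\epsilon)^2}2,\qquad\beta_c=\frac1{1-\epsilon}. \tag{7}$$

To verify the second formula, put $b=1-\epsilon$. For small $a$ one has $\langle Y_a\rangle=-a^2/2$ and $\langle Y_a^2\rangle=ba^2+O(|a|^3)$. This forces $\beta_c\le1/b$. Conversely, for $0\le a\le1$ the bound $|Y_a|\le a$ gives

$$\frac{d}{da}\langle e^{\beta Y_a}\rangle\le\frac\beta2\Big[(b-a)_+e^{\beta a}-(b+a)e^{-\beta a}\Big].$$

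At $\beta=1/b$ the right side is non-positive, because $\tanh x\le x$ for $x\ge0$. Negative $a$ follows by symmetry. This proves (7), and with it the formula in the Introduction.

For $s=2$ the second derivative of $\langle\ell(\zeta,a)\rangle$ is at least $2(1-\epsilon)$, so $\beta_c>0$ by Lemma 1.

### 4.1. Hyperbolic tangent and piecewise-linear input–output relations

The step function of Section 3.2 is flat at the level $a_0$. A Lipschitz relation that crosses this level with positive slope cannot produce the logarithm.

**Theorem 2.** *Let $s\in\{1,2\}$ and $\beta_c>0$. Let $g$ be non-decreasing and Lipschitz, with $g(h_0)=a_0$ and $g'(h_0)>0$ at some point $h_0$. Then*

$$\mathcal E_g(\alpha)\ge\mathcal E_0-C/\alpha\qquad\text{for all }\alpha\ge1 .$$

*If $|a_0|<1$, this covers $g(h)=\tanh h$ and $g(h)=\max(-1,\min(h,1))$. For these two relations, uniform outputs and $s=1$, the order is exact: standard Gaussian inputs achieve $\mathcal E_0-(1+o(1))(1-\epsilon)/(2\alpha)$ as $\alpha\to\infty$.*

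Since the gain and the inputs are unbounded, some fields may be driven far into saturation, and a linear approximation of $g$ is not available. The next lemma shows that the saturated patterns can be located at an entropy cost that does not grow with the load.

**Lemma 3.** *Let $v_1,\dots,v_p\in\mathbb R^d$ and $k\ge16$. For $w\in\mathbb R^d$ put*

$$x_\mu=v_\mu\cdot w,\qquad\Psi(w)=\sum_\mu\min(x_\mu^2,1),\qquad T(w)=\{\mu:|x_\mu|>1\}.$$

*There is a family of at most $\exp(Cd+C\ln^2p)$ subsets of $\{1,\dots,p\}$, each with at most $k^5d$ elements, such that every $T(w)$ with $\Psi(w)\le kd$ lies in one of them. The constant $C$ is absolute.*

*Proof of Theorem 2.* Write $\gamma h^\mu-h_0=v_\mu\cdot w$ with $w=(\gamma J,1)$. Put $d=N+1$ and let $w$ range over all of $\mathbb R^d$, so that $f_\mu=g(h_0+x_\mu)$. The assumptions on $g$ and Lemma 1 give

$$c\,\Psi(w)\le|f-a_0|^2\le C\,\Psi(w),\qquad\langle S(f)\rangle\le-2c_1\Psi(w) \tag{8}$$

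for some $c_1>0$. Let $Z_k\ge0$ be the supremum of $\bar S(f)$ over $\Psi(w)\le kd$. We claim that, for each integer $k\ge16$ and $N$ large,

$$\langle Z_k\rangle\le Cd\sqrt{k\ln k}. \tag{9}$$

By symmetrization, contraction and the comparison of random signs with Gaussians, it suffices to bound the expected supremum of $\sum_\mu G_\mu(f_\mu-a_0)$. Here the $G_\mu$ are independent standard Gaussians. Fix a set $U$ from Lemma 3 and consider the $w$ with $\Psi(w)\le kd$ and $T(w)\subset U$.

*Outside $U$.* The vector $(x_\mu)_{\mu\notin U}$ has squared length at most $kd$ and lies in a fixed subspace of dimension at most $d$. Since $g$ is Lipschitz, the Sudakov–Fernique inequality bounds this part of the expected supremum by $Cd\sqrt k$.

*Inside $U$.* Round the responses with $Q=k^5$. This changes the expected supremum by at most $d$ and does not increase $|f-a_0|$. By (4), applied to $k^5d$ patterns and $d$ couplings, there are at most $\exp(Cd\ln k)$ rounded vectors. By (8), this part is at most $Cd\sqrt{k\ln k}$.

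For each $U$ the supremum is a $C\sqrt{kd}$-Lipschitz function of $G$. For large $N$ there are at most $e^{Cd}$ sets $U$. By Gaussian concentration, maximizing over them adds at most $Cd\sqrt k$. This proves (9).

Now let $k$ run through $k_1,2k_1,4k_1,\dots$, up to the first value with $kd\ge p$. By (9) and Markov's inequality, $k_1$ can be chosen independently of $\alpha$ so that, with probability at least $1/2$, all these $k$ satisfy $Z_k\le c_1kd$. On this event, (8) gives $S\le0$ on every shell $kd/2<\Psi\le kd$, and $S\le c_1k_1d$ for $\Psi\le k_1d$.

So a median of $\sup S$ is at most $CN$. Changing one output changes $\sup S$ by at most 8, so its mean and median differ by $O(\sqrt p)=o(N)$. This proves the lower bound.

For the last assertion we use a Hebb rule. Let $\psi(\zeta)={\rm sgn}(\zeta)\mathbf 1_{|\zeta|>\epsilon}$. Take $J$ parallel to $\sum_\mu\psi(\zeta^\mu)\xi^\mu$, and $\gamma^2=(1-\epsilon)/\alpha$.

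Let $n\in\mathbb R^p$ be the unit vector parallel to $(\psi(\zeta^\mu))_\mu$. Decompose the Gaussian input matrix along $n$ and its orthogonal complement. The field vector then has the law of $\chi n+t-(n\cdot t)n$. Here $t$ is a standard Gaussian vector independent of the outputs, and $\chi$ is the length of a standard Gaussian vector in $\mathbb R^N$. The mean error therefore converges to $\mathbb E\,\ell(\zeta,a)$, where

$$a=g\big(\gamma t+\psi(\zeta)/\alpha\big)$$

and $t$ is now a scalar standard Gaussian.

Write $\ell(\zeta,a)=\ell(\zeta,0)-\psi(\zeta)a+R(\zeta,a)$. Since $g'$ is continuous at 0 with $g'(0)=1$, we have $\mathbb E[\psi a]=(1+o(1))(1-\epsilon)/\alpha$. The remainder $R$ is 2-Lipschitz in $a$ and vanishes unless $\zeta$ is within $|a|$ of $\pm\epsilon$. Replacing $a$ by $g(\gamma t)$ thus changes its mean by $O(\gamma/\alpha)$. After this replacement its mean is $(1+o(1))\gamma^2/2$, by the formula for $\langle Y_a\rangle$ below (7). The net improvement is $(1+o(1))(1-\epsilon)/(2\alpha)$. ∎

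### 4.2. Uniform outputs at finite load

The curves in [1] are drawn at moderate errors, so we add bounds that are not asymptotic in $\alpha$. Let

$$H(x\|y)=x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y}.$$

**Theorem 3.** *Let the outputs be uniform on $[-1,1]$, and let $s=1$, $\alpha>1$ and $\delta=1-1/\alpha$. Then*

$$\mathcal E_{\rm opt}(\alpha)\le(\delta-\epsilon)_+^2 .$$

*For every $\beta>0$ such that $\bar\epsilon=\epsilon+(1-e^{-\beta(1-\epsilon)})/\beta$ is less than $\delta$,*

$$\mathcal E_{\rm opt}(\alpha)\ge\beta^{-1}H(\delta\|\bar\epsilon).$$

*In particular, $\mathcal E_{\rm opt}(\alpha)=0$ exactly when $\alpha\le1/(1-\epsilon)$. For $\epsilon=0$ one has $0.16\,\delta^2\le\mathcal E_{\rm opt}(\alpha)\le\delta^2$.*

For instance, take $\epsilon=0$. The choices $(\alpha,\beta)=(3,5)$ and $(7,3)$ give the lower bounds $0.102$ and $0.209$, and the bound increases with $\alpha$. So no design reaches the error level $0.1$ at a load of 3 or more, or the level $0.2$ at a load of 7 or more.

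The proof uses a continuous form of Cover's recursion [15]. A discrete counterpart is the lemma of Haussler and Long [19].

**Lemma 4.** *Let $K$ be a convex set of dimension at most $D$. Let $f_1,\dots,f_p:K\to[-1,1]$ take finitely many values, with all sets $\{f_\mu\le u\}$ and $\{f_\mu>u\}$ convex. Let the outputs be uniform, and let $\epsilon_\mu\ge0$ be tolerances, independent of each other and of the outputs, with $\mathbb E\min(\epsilon_\mu,1)=\bar\epsilon$. Then*

$$\Pr\big(\exists w\in K:\ |f_\mu(w)-\zeta^\mu|\le\epsilon_\mu\ \text{for all }\mu\big)\le B(p,D):=\Pr\big({\rm Bin}(p,1-\bar\epsilon)\le D\big).$$

*Proof of Theorem 3.* For the lower bound take

$$K=\{(J,\theta):J\in\mathbb R^N,\ \theta_1\le\dots\le\theta_{2Q}\},\qquad f_\mu=-1+Q^{-1}\#\{j:h^\mu>\theta_j\}.$$

Lemma 4 applies with $D=N+2Q$, and every response vector is within $1/Q$ of such an $f$ in each coordinate. Let $\epsilon_\mu-\epsilon$ be exponential with rate $\beta$. For fixed $f$ and outputs, all $p$ conditions then hold with probability $\exp[-\beta\sum_\mu\ell(\zeta^\mu,f_\mu)]$. By Lemma 4 and the Chernoff bound, for large $N$,

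$$\Big\langle\exp\Big[-\beta\min_K\sum_\mu\ell(\zeta^\mu,f_\mu)\Big]\Big\rangle\le B(p,D)\le e^{-pH(1-D/p\,\|\,\bar\epsilon)}.$$

Apply Jensen's inequality, let $N\to\infty$, and then let $Q\to\infty$. This gives the lower bound. For $\epsilon=0$ choose $\beta=5/\delta$ and use

$$H(\delta\|\bar\epsilon)\ge H(\delta\|\delta/5)\ge\delta\,(\ln5-4/5).$$

For the upper bound use Gaussian inputs. Fix $\tau$ with $\max(\epsilon,\delta)<\tau<1$, and let $g$ be the identity clipped at $\pm(1-\tau)$. The gain absorbs the length of $J$. Call a pattern *outer* if $|\zeta^\mu|>|1-2\tau|$.

Suppose $\tau<1/2$. With high probability there is a $J^0$ with $h^\mu=\zeta^\mu$ on the $(1-2\tau+o(1))p$ patterns that are not outer. The kernel of these equations has dimension $N-(1-2\tau+o(1))p$. Since $\alpha(1-\tau)<1$, this exceeds half the number of outer patterns by a positive fraction of $N$. By Cover's theorem [15], with high probability some $J^1$ in the kernel gives every outer pattern the sign of its output. Use $J^0+tJ^1$ with $t$ large.

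If $\tau\ge1/2$, the outer patterns have load $2\alpha(1-\tau)<2$. Use a large multiple of a vector that gives them the correct signs and makes all fields non-zero.

In both cases each response is either exact, or equal to $\pm(1-\tau)$ and within $\tau$ of its output. The limiting mean error is therefore at most $2\int_\epsilon^\tau(x-\epsilon)\,dx=(\tau-\epsilon)^2$. Let $\tau\downarrow\max(\epsilon,\delta)$. ∎

## 5. Concluding remarks

The high-load results can be read as capacities at the error level $\mathcal E_0-\Delta$, with $\Delta\to0$. For $\beta_c>0$, the largest capacity of any monotonic graded-response perceptron is

$$(1+o(1))\,\frac{\ln(1/\Delta)}{2\beta_c\Delta}.$$

If also $|a_0|<1$, the two relations of [1] have capacity $O(1/\Delta)$ for all inputs and cost functions. For uniform outputs and the linear measure, a Hebb rule on Gaussian inputs already reaches this order. In that case, keeping either relation leaves room for only a constant factor. Changing both the relation and the inputs gains a factor of order $\ln(1/\Delta)$, and no more. None of these statements depends on an ansatz for replica symmetry breaking.

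We have not determined the second-order term in Theorem 1, the best constant in Theorem 2, or the exact value of $\mathcal E_{\rm opt}$ at finite load above capacity. The best relation for prescribed Gaussian inputs is also not treated here.

## Appendix. Proofs of the geometric lemmas

### A.1. Proof of Lemma 2

Choose one vector $w$ for each set to be counted. A small perturbation of the $v_i$ preserves all their signs, so we may assume that any $D$ of the $v_i$ are linearly independent.

Call a half-line from the origin a *ray* if it lies on $D-1$ of the hyperplanes $v_i^\perp$. Its *level* is the number of forms $v_i\cdot w$ that are positive on it. Each set being counted corresponds to a cell whose closure is a pointed cone. This cone has an extreme ray, whose level is at most $k$. A ray borders $2^{D-1}$ cells. It therefore suffices to bound the number $n$ of rays of level at most $k$.

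Keep each $v_i$ independently with probability $q=D/k\le1/2$. A ray *survives* if its $D-1$ defining vectors are kept and no vector positive on it is kept. For level at most $k$, this has probability at least $q^D(1-q)^k\ge(q/4)^D$.

Suppose $r$ vectors are kept. If $r<D$, at most two rays survive. Otherwise the survivors are extreme rays of the pointed cone $\{w:v_i\cdot w\le0\text{ for all kept }i\}$. They correspond to vertices of a polytope of dimension $d<D$ with at most $r$ facets. By McMullen's upper bound theorem [20], such a polytope has at most $2\binom r{\lfloor d/2\rfloor}$ vertices.

In either case at most $2\sum_{i\le D/2}\binom ri$ rays survive. Taking expectations,

$$n\,(q/4)^D\le2\sum_{i\le D/2}\binom miq^i\le2\Big(\frac{2m}k\Big)^{D/2}\sum_{i\ge0}\frac{(D/2)^i}{i!}=2\Big(\frac{2em}k\Big)^{D/2}.$$

Hence $2^{D-1}n\le(128e\,mk/D^2)^{D/2}$. ∎

### A.2. Proof of Lemma 3

We repeatedly halve a set known to contain $T(w)$, in the manner of the container method [21]. The leave-one-out estimate below is from [22]. Large coordinates under a truncated loss were located through leverage scores in [23]. Here we need a total cost of $O(d)$ that does not depend on the load.

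Call $T(w)$ *admissible* if $\Psi(w)\le kd$. Let $U$ have $n>k^5d$ elements, and put

$$\eta=(kd/n)^{1/4}<1/k\le1/16 .$$

**Claim.** There is a list of at most $p\exp[Cd\,\eta\ln(1/\eta)]$ subsets of $U$, each of size at most $n/2$, such that every admissible $T\subset U$ lies in one of them.

Fix such a $T$ and a corresponding $w$. Note that $|T|\le kd=\eta^4n$. Draw $r=100d$ indices $\nu_1,\dots,\nu_r$ independently and uniformly from $U$, and let $I=\{i:\nu_i\notin T\}$. Call $\mu\in U$ *predictable* if

$$v_\mu=\sum_{i\in I}c_{\mu i}v_{\nu_i}\qquad\text{with}\quad\sum_ic_{\mu i}^2\le1 .$$

We use the coefficients of least norm. They depend only on the sample and on $I$.

*Most indices are predictable.* Draw one more index $\nu_0$, and form the matrix with rows $u_i=v_{\nu_i}\mathbf 1_{\nu_i\notin T}$, $0\le i\le r$. Let $P$ be the orthogonal projection onto its column space. Then

$$(1-P_{00})\,u_0=\sum_{i\ge1}P_{0i}u_i,\qquad\sum_{i\ge1}P_{0i}^2=P_{00}(1-P_{00}).$$

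So $\nu_0$ is predictable if $\nu_0\notin T$ and $P_{00}\le1/2$. By symmetry $\mathbb EP_{00}\le d/(r+1)$. The expected number of unpredictable indices in $U\setminus T$ is therefore at most $n/50$.

*Prediction from rounded fields.* For $i\in I$, round $x_{\nu_i}/\eta$ to an adjacent integer $z_i$, independently and without bias. For predictable $\mu$ put

$$\hat x_\mu=\eta\sum_{i\in I}c_{\mu i}z_i .$$

Given the sample, $\hat x_\mu$ has mean $x_\mu$ and variance at most $\eta^2/4$. Let $T'$ be the set of predictable $\mu\in T$ with $|\hat x_\mu|\le1/2$. Let $U'$ consist of $T'$, the unpredictable indices, and the predictable indices with $|\hat x_\mu|>1/2$. Then $T\subset U'$.

At most $16kd$ indices have $|x_\mu|>1/4$. Applying Chebyshev's inequality to the other predictable indices gives

$$\mathbb E|U'|\le16\eta^4n+\frac n{50}+4\eta^2n\le\frac n{20}.$$

By Chebyshev's inequality and the Cauchy–Schwarz inequality we also have

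$$\mathbb E|T'|\le\eta^2kd\le\eta d,\qquad\mathbb E\,(r-|I|)\le\eta^4r\le \eta r,\qquad\mathbb E\sum_{i\in I}|z_i|=\frac r{\eta n}\sum_{\mu\in U\setminus T}|x_\mu|\le\eta r .$$

By Markov's inequality, the following hold together with probability at least $0.6$:

$$|U'|\le n/2,\qquad|T'|\le10\eta d,\qquad r-|I|\le10\eta r,\qquad\sum_i|z_i|\le10\eta r. \tag{A.1}$$

*Counting.* Given the sample, $U'$ is determined by $(I,z,T')$. We use $n/d\le\eta^{-5}$, the bound $\sum_{i\le t}\binom ni\le(en/t)^t$, and the fact that at most $\binom{2r+L}L$ points of $\mathbb Z^r$ have $\ell^1$ norm at most $L$. These show that at most $\exp[Cd\,\eta\ln(1/\eta)]$ triples satisfy (A.1).

Call a sample *good for $T$* if some rounding satisfies (A.1). This has probability at least $0.6$. There are at most $2^n$ sets $T$, and $2^n(0.4)^n<1$. Hence some collection of $n\le p$ samples contains a good one for every admissible $T\subset U$. This proves the claim.

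Start from $U=\{1,\dots,p\}$ and apply the claim until all sets have at most $k^5d$ elements. Each branch of the resulting tree has at most $\log_2p$ steps. Along a branch, $\eta$ grows by a factor of at least $2^{1/4}$ per step and stays below $1/16$, so $\sum\eta\ln(1/\eta)\le C$. The number of leaves is at most the largest product of list lengths along a branch, which is at most $\exp(Cd+C\ln^2p)$. ∎

### A.3. Proof of Lemma 4

We use induction on $p$, with $B(p,-1)=0$ corresponding to empty $K$. The case $p=0$ is trivial.

Let $K'$ be the convex set on which the first $p-1$ conditions hold. It is non-empty with probability at most $B(p-1,D)$. Condition on $\epsilon_p=\tau$. If $\tau\ge1$, we use only this bound.

Let $\tau<1$. When $K'$ is non-empty, let $a_-\le a_+$ be the extreme values of $f_p$ on it. The last condition requires $\zeta^p\in[a_--\tau,a_++\tau]\cap[-1,1]$. This interval has length at most

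$$2\tau+\int_{-1+\tau}^{1-\tau}\mathbf 1_{a_-\le u<a_+}\,du .$$

Whenever $\{f_p\le u\}$ and $\{f_p>u\}$ are both non-empty, separate them by a hyperplane $H_u$ of the affine hull of $K$. This hyperplane does not depend on the outputs or the tolerances. If $a_-\le u<a_+$, the convex set $K'$ meets $H_u$. By the induction hypothesis for $K\cap H_u$, this has probability at most $B(p-1,D-1)$.

The probability of satisfying all $p$ conditions is thus at most

$$\tau B(p-1,D)+(1-\tau)B(p-1,D-1).$$

Averaging over $\min(\epsilon_p,1)$ gives $\bar\epsilon B(p-1,D)+(1-\bar\epsilon)B(p-1,D-1)=B(p,D)$. ∎

## References

[1] D. Bollé and R. Erichsen Jr., *A canonical ensemble approach to graded-response perceptrons*, cond-mat/9802075; Phys. Rev. E **59** (1999).

[2] D. Bollé, R. Kühn and J. van Mourik, J. Phys. A **26** (1993) 3149.

[3] E. Gardner and B. Derrida, J. Phys. A **21** (1988) 271.

[4] M. Vilucchio, Y. Dandi, M. Pirio Rossignol, C. Gerbelot and F. Krzakala, arXiv:2502.20003.

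[5] OpenAI, *The free energy of the spherical random perceptron*, preprint (2026). See also H.-B. Chen and J.-C. Mourrat, arXiv:2611.20870, and references therein.

[6] A. Montanari, Y. Zhong and K. Zhou, arXiv:2110.15824.

[7] T. Hosaka, Y. Kabashima and H. Nishimori, cond-mat/0207356.

[8] D. Haussler, Inform. Comput. **100** (1992) 78.

[9] T. Liang, A. Rakhlin and K. Sridharan, arXiv:1502.06134.

[10] P. Massart and É. Nédélec, Ann. Statist. **34** (2006) 2326.

[11] N. Zhivotovskiy and S. Hanneke, arXiv:1606.00922.

[12] F. Balabdaoui, C. Durot and H. Jankowski, arXiv:1610.06026.

[13] T. Berger, *Rate Distortion Theory* (Prentice-Hall, 1971).

[14] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities* (Oxford University Press, 2013); M. Ledoux and M. Talagrand, *Probability in Banach Spaces* (Springer, 1991).

[15] T. M. Cover, IEEE Trans. Electron. Comput. **EC-14** (1965) 326.

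[16] K. L. Clarkson and P. W. Shor, Discrete Comput. Geom. **4** (1989) 387.

[17] K. Dutta, E. Ezra and A. Ghosh, *Two proofs for shallow packings*, Discrete Comput. Geom. **56** (2016); N. H. Mustafa, *A simple proof of the shallow packing lemma*, ibid. **55** (2016).

[18] P. Erdős and A. Rényi, J. Analyse Math. **23** (1970) 103.

[19] D. Haussler and P. M. Long, J. Combin. Theory A **71** (1995) 219.

[20] P. McMullen, Mathematika **17** (1970) 179.

[21] D. J. Kleitman and K. J. Winston, Discrete Math. **41** (1982) 167.

[22] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford, *Uniform sampling for matrix approximation*, Proc. ITCS (2015).

[23] K. L. Clarkson, R. Wang and D. P. Woodruff, *Dimensionality reduction for Tukey regression*, Proc. ICML (2019).
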